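# A Short Convergence Proof for Resilient Nash Equilibrium Seeking in Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main convergence theorem for the resilient Nash equilibrium seeking algorithm of Guo, Wang, Liu, and Liu. The game is strongly monotone, with compact convex strategy sets and Lipschitz dependence on the aggregate. The legitimate players form a strongly connected digraph, receive independent informative trust observations, and accept counters and time stamps only within their natural ranges. Almost surely, the algorithm eventually follows an attack-free run. Two applications of one scalar lemma then give a single asymptotic error bound, valid almost surely and in mean square. It yields both the constant step-size bound and the diminishing step-size convergence of the original theorem, with any number of communication rounds. The constant step-size bound is read as an upper limit, with the constant derived in the original proof. An example shows that the printed form is false without these two corrections.

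**Index Terms.** Aggregative games, Nash equilibrium, resilience, trust observations, directed networks.

## I. INTRODUCTION

In an aggregative game, such as electric vehicle charging or Cournot competition, a player's cost depends on its own strategy and on a sum over all players. When nobody observes this sum, the players must estimate it through a network while seeking the Nash equilibrium (NE).

For cooperative networks, [2] combines projected gradient steps with tracking of the aggregate, and [3] treats unbalanced digraphs. [4] uses several communication rounds per iteration to obtain linear convergence on undirected graphs. For general games, [5] shows that row-stochastic mixing is a contraction in a weighted norm, and allows vanishing non-summable step-sizes. For networks with malicious agents, [6] introduces stochastic trust observations to consensus, and [7], [8] extend them to optimization.

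Guo, Wang, Liu, and Liu [1] join these two lines of work through a broadcast mechanism that restarts the players whenever a classification changes. Their main result [1, Theorem 3] bounds the asymptotic mean squared error for a constant step-size and gives convergence for a diminishing one. Their proof, the only one known to us, has three layers. Firstly, a joint quadratic recursion gives two explicit finite-time error bounds, one of them through a Taylor expansion of an eigenvalue. Secondly, the distribution of the classification time is estimated. Thirdly, each error bound is convolved with that distribution, and the sums are evaluated or compared with integrals.

This paper shows that none of these layers is needed. The contributions are as follows.

(1) Under the assumptions and message conventions of Section II, both parts of [1, Theorem 3] are derived from one pathwise inequality. The proof needs neither a finite-time bound nor the distribution of the classification time. The latter matters because the estimate used in [1] fails for large networks (Example 3).

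(2) Under the same assumptions, the inequality is stronger than the original result. It holds almost surely, does not involve the quality of the trust observations, and is $O(\alpha)$ for a constant step-size $\alpha$. Exact convergence holds for all vanishing non-summable step-sizes, with even one communication round per iteration.

(3) Two misprints in the constant step-size statement are identified, and both corrections are shown to be necessary (Example 1).

The tools are known. Bounding the tracking error by the step-sizes before examining the strategies follows [2, Lemmas 3 and 4]. The tracking invariant appears in [1], [3]. Passing from almost sure to mean convergence after a finite classification time is done in [7], [8]. Lemma 1 is classical; see, e.g., [10]. What is added here is their combination, and the observation that the resulting bound implies the one in [1] throughout its range of step-sizes.

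**Notation.** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $P_\Omega$ is the Euclidean projection, $1_N$ is the all-ones vector, $e_i$ is the $i$-th unit vector, and $a^+=\max\{a,0\}$. For a square matrix $V$, $\hat V$ is its diagonal part.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. The game and the trust observations

The legitimate players are $\mathcal L=\{1,\dots,N\}$ and the malicious players are $\mathcal M=\{N+1,\dots,N'\}$. They communicate over a fixed digraph, in which $\mathcal N_i$ is the set of in-neighbors of $i$, including $i$. Player $i\in\mathcal L$ chooses $x_i\in\Omega_i\subset\mathbb R^p$ to minimize $f_i(x_i,\sigma(x))$, where $\sigma(x)=\sum_{j\in\mathcal L}\phi_j(x_j)\in\mathbb R$.

Let $G_i(x_i,s)$ be the gradient of this cost in $x_i$, evaluated with $s$ in place of the aggregate. For $x\in\Omega=\prod_i\Omega_i$ and $\sigma\in\mathbb R^N$, let $G(x,\sigma)$ stack the vectors $G_i(x_i,\sigma_i)$. Put $G(x)=G(x,1_N\sigma(x))$ and $\Phi(x)=[\phi_1(x_1),\dots,\phi_N(x_N)]^T$. The following assumptions all hold in the setting of [1].

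**Assumption 1.** Each $\Omega_i$ is nonempty, compact, and convex. The functions $f_i$ and $\phi_i$ are continuously differentiable, and $f_i(x_i,\sigma(x))$ is convex in $x_i$.

**Assumption 2.** For some $\mu>0$, $(G(x)-G(x'))^T(x-x')\ge\mu\|x-x'\|^2$ on $\Omega$.

**Assumption 3.** Each $G_i(x_i,\cdot)$ is $L_2$-Lipschitz on $\mathbb R$, and each $\phi_i$ is $L_3$-Lipschitz on $\Omega_i$.

**Assumption 4.** The subgraph induced by $\mathcal L$ is strongly connected.

**Assumption 5.** For $i\in\mathcal L$ and $j\in\mathcal N_i$, the trust observations $\tau_{ij,k,l}\in[0,1]$ are independent over $(k,l)$, with mean $\frac12+E_{ij}$. Here $E_{ij}>0$ for $j\in\mathcal L$ and $E_{ij}<0$ for $j\in\mathcal M$.

Under Assumptions 1 and 2, the NE $x^*$ exists, is unique, and satisfies $G(x^*)^T(x-x^*)\ge0$ on $\Omega$ [9, Proposition 1.4.2 and Theorem 2.3.3]. Hence
$$G(x)^T(x-x^*)\ge\mu\|x-x^*\|^2,\qquad x\in\Omega. \tag{1}$$
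Let $C$ and $\tilde C$ bound $\|x\|$ and $\|\Phi(x)\|$ on $\Omega$.

### B. The algorithm

The step-sizes $\alpha_k>0$ and the numbers of rounds $S_k\ge1$ are fixed in advance. One trust observation is made on each edge in each round, and
$$\beta_{ij,k}=\sum_{m=1}^{k-1}\sum_{l=0}^{S_m-1}\Big(\tau_{ij,m,l}-\frac12\Big).$$

**Algorithm 1** ([1, Algorithm 2], for player $i\in\mathcal L$). Start with $x_{i,1}=x_i^{\rm in}\in\Omega_i$, $\sigma_{i,1}=\phi_i(x_i^{\rm in})$, $v_{i,1}=e_i\in\mathbb R^{N'}$, a counter $\iota_i=0$, time stamps $\mathcal A_i=0\in\mathbb R^{N'}$, and $\mathcal N_{i,0}=\mathcal N_i$. At iteration $k=1,2,\dots$:

1. *Classification.* Set $\mathcal N_{i,k}=\{j\in\mathcal N_i:\beta_{ij,k}\ge0\}$.
2. *Broadcast.* If $\mathcal N_{i,k}\ne\mathcal N_{i,k-1}$, set $\iota_i=N'$. Set $\mathcal A_i(i)=k$. Then, in one synchronous exchange, replace $\iota_i$ and $\mathcal A_i$ by their entrywise maxima over $\mathcal N_{i,k}$. Let $i'$ be the rank of $i$ in the list $\{j:\mathcal A_i(i)-\mathcal A_i(j)\le N'-1\}$.
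3. *Communication.* Starting from $(\sigma_{i,k},v_{i,k})$, perform $S_k$ rounds of equal-weight averaging over $\mathcal N_{i,k}$. Call the result $(\tilde\sigma_{i,k},v_{i,k+1})$.
4. *Update or reset.* If $\iota_i=0$, set
$$x_{i,k+1}=P_{\Omega_i}[x_{i,k}-\alpha_kG_i(x_{i,k},\sigma_{i,k})],$$
$$\sigma_{i,k+1}=\tilde\sigma_{i,k}+\frac{\phi_i(x_{i,k+1})}{[v_{i,k+1}]_{i'}}-\frac{\phi_i(x_{i,k})}{[v_{i,k}]_{i'}}.$$
Otherwise, set $(x_{i,k+1},\sigma_{i,k+1},v_{i,k+1})=(x_i^{\rm in},\phi_i(x_i^{\rm in}),e_{i'})$ and decrease $\iota_i$ by one.

Malicious players may send arbitrary, possibly random, messages, subject to a convention that [1] uses tacitly. *Received counters lie in $\{0,\dots,N'\}$, and stamps received at iteration $k$ are at most $k$.* Each receiver can enforce this by itself, and Example 2 shows why such a check is needed. So that every step is defined, a player always trusts itself, and a quotient with zero denominator is given an arbitrary value.

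### C. The statement to be proved

Let $A$ be the $N\times N$ matrix of equal-weight averaging over the sets $\mathcal N_i\cap\mathcal L$. By the Perron–Frobenius theorem, there is $v>0$ with $v^TA=v^T$ and $v^T1_N=1$. Let $v_{\min}$ and $v_{\max}$ be its extreme entries. Put $V_\infty=1_Nv^T$ and $\|u\|_v^2=\sum_iv_iu_i^2$.

As in [5, Lemma 1], $\rho_1=\|A-V_\infty\|_v<1$. Indeed, $A-V_\infty=A(I-V_\infty)$, and $I-V_\infty$ is the $v$-orthogonal projection onto $\{u:v^Tu=0\}$. A nonzero $u$ in this subspace is nonconstant on some $\mathcal N_i\cap\mathcal L$. Jensen's inequality then gives $\|Au\|_v^2<\sum_{i,j}v_i[A]_{ij}u_j^2=\|u\|_v^2$, and compactness gives the claim.

Thus $A^n\to V_\infty$ geometrically. All powers of $A$ have positive diagonal, so $\rho=\sup_{n\ge0}\max_i1/[A^n]_{ii}$ is finite.

A *nominal run* from time $k_0$ starts at $x_{k_0}=x^{\rm in}$, $V_{k_0}=I$, $\sigma_{k_0}=\Phi(x^{\rm in})$. With $y_k=\hat V_k^{-1}\Phi(x_k)$, it obeys
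$$\begin{aligned}V_{k+1}&=A^{S_k}V_k,\\ x_{k+1}&=P_\Omega[x_k-\alpha_kG(x_k,\sigma_k)],\\ \sigma_{k+1}&=A^{S_k}\sigma_k+y_{k+1}-y_k.\end{aligned}\tag{2}$$
For $k_0=1$, this is the attack-free algorithm of [1].

Let $M$ and $\tilde M$ bound $\|G(x_k,\sigma_k)\|$ and $\|\sigma_k-V_\infty\sigma_k\|_v$ along all nominal runs. Their existence is proved in Lemma 2. For constant $\alpha_k$ and $S_k$, all nominal runs are shifts of a single run, so these are the constants of [1]. For an integer $S\ge1$ with $S_k\ge S$ for all $k$, define
$$q=\rho_1^S,\qquad \kappa=\sqrt{v_{\max}}\,\|I-V_\infty\|,\qquad c=\kappa\rho L_3M,$$
$$\Gamma_\alpha=\begin{bmatrix}1-2\alpha\mu&\alpha L_2/\sqrt{v_{\min}}\\ \alpha L_2/\sqrt{v_{\min}}&q^2\end{bmatrix},\qquad D_3=2q\tilde Mc\alpha+2c^2\alpha^2+4M^2\alpha^2.$$
Let $\lambda$ be the spectral radius of $\Gamma_\alpha$, and let $E_{\min}=\min|E_{ij}|$.

**Problem 1** ([1, Theorem 3]). Prove the following for Algorithm 1 under Assumptions 1–5.

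1) If $\alpha_k=\alpha$ and $\lambda<1$, then
$$\limsup_{k\to\infty}\mathbb E\|x_k-x^*\|^2\le\frac{D_3\,e^{2E_{\min}^2}}{(1-\lambda)(1-e^{-2E_{\min}^2})}.\tag{3}$$

2) If $\alpha_k=(k+1)^{-r}$ with $\frac12<r<1$, and $S_k\ge\ln\frac12/(2\ln\rho_1)$, then $\mathbb E\|x_k-x^*\|^2\to0$.

**Remark 1.** [1] writes $\lim$ in (3). Moreover, the term $4M^2\alpha^2$ belongs to $D_3$ as derived in the proof of [1, Theorem 1], but is dropped in the statement of that theorem and in the proof of [1, Theorem 3]. Example 1 shows that both the upper limit and an additional term are necessary.

## III. CONVERGENCE OF NOMINAL RUNS

This section treats all step-size rules at once. For a nominal run, write
$$d_k=\|x_k-x^*\|,\qquad z_k=\|\sigma_k-V_\infty\sigma_k\|_v,\qquad\varepsilon_k=\|\sigma_k-1_N\sigma(x_k)\|,$$
and $h_k=\tilde C\|\hat V_k^{-1}-\hat V_\infty^{-1}\|$. Since $V_k=A^n$ with $n\ge k-k_0$, $h_k\to0$ geometrically.

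**Theorem 1.** Suppose that Assumptions 1–4 hold, $\sum_k\alpha_k=\infty$, and $\bar\alpha=\limsup_k\alpha_k<1/\mu$. Then every nominal run satisfies
$$\limsup_{k\to\infty}d_k^2\le R:=\frac{\bar\alpha M^2}{\mu}+\frac{L_2^2Z^2}{\mu^2v_{\min}},\qquad\text{where } Z=\min\Big\{\tilde M,\frac{c\bar\alpha}{1-q}\Big\}.\tag{4}$$

The proof rests on two lemmas.

**Lemma 1.** Suppose that $\sum_kt_k=\infty$ and that, for all large $k$, $t_k\in[0,1]$ and $u_{k+1}\le(1-t_k)u_k+t_kw_k$. Then $\limsup u_k\le\limsup w_k$.

*Proof.* For any real $w>\limsup w_k$, eventually $(u_{k+1}-w)^+\le(1-t_k)(u_k-w)^+\le e^{-t_k}(u_k-w)^+$. Hence $(u_k-w)^+\to0$. ∎

**Lemma 2.** Under Assumptions 1–4, the constants $M$ and $\tilde M$ exist, and every nominal run satisfies
$$z_{k+1}\le qz_k+c\alpha_k+\kappa(h_k+h_{k+1}),\tag{5}$$
$$\varepsilon_k\le z_k/\sqrt{v_{\min}}+\|V_\infty\|h_k.\tag{6}$$

*Proof.* Multiply the last line of (2) by $V_\infty$. Since $V_\infty A=V_\infty$ and $\sigma_{k_0}=y_{k_0}$, this gives $V_\infty\sigma_k=V_\infty y_k$ for all $k\ge k_0$. As $V_\infty\hat V_\infty^{-1}=1_N1_N^T$,
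$$\sigma_k-1_N\sigma(x_k)=(\sigma_k-V_\infty\sigma_k)+V_\infty(\hat V_k^{-1}-\hat V_\infty^{-1})\Phi(x_k),$$
which proves (6).

Now multiply the same line by $I-V_\infty$. Since $(I-V_\infty)A^n=(A-V_\infty)^n(I-V_\infty)$,
$$z_{k+1}\le qz_k+\kappa\|y_{k+1}-y_k\|.\tag{7}$$
We have $\|y_k\|\le\rho\tilde C$ and $z_{k_0}\le\kappa\rho\tilde C$, so induction gives $z_k\le2\kappa\rho\tilde C/(1-q)$. By (6), $\sigma_k$ is then bounded, and by continuity so is $G(x_k,\sigma_k)$. These bounds do not depend on $k_0$, so $\tilde M$ and $M$ exist.

Finally, $\|x_{k+1}-x_k\|\le\alpha_kM$ because $P_\Omega$ is nonexpansive. Thus
$$\|y_{k+1}-y_k\|\le\rho\|\Phi(x_{k+1})-\Phi(x_k)\|+\tilde C\|\hat V_{k+1}^{-1}-\hat V_k^{-1}\|\le\rho L_3M\alpha_k+h_k+h_{k+1},$$
and (7) gives (5). ∎

*Proof of Theorem 1.* Lemma 1, applied to (5) with $t_k=1-q$, gives $\limsup z_k\le c\bar\alpha/(1-q)$. Also $z_k\le\tilde M$. By (6), $\limsup\varepsilon_k\le Z/\sqrt{v_{\min}}$.

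Next, $d_{k+1}\le\|x_k-x^*-\alpha_kG(x_k,\sigma_k)\|$ and $\|G(x_k,\sigma_k)-G(x_k)\|\le L_2\varepsilon_k$. Squaring and using (1),
$$d_{k+1}^2\le(1-2\mu\alpha_k)d_k^2+2\alpha_kL_2\varepsilon_kd_k+\alpha_k^2M^2.\tag{8}$$
Since $2L_2\varepsilon_kd_k\le\mu d_k^2+L_2^2\varepsilon_k^2/\mu$,
$$d_{k+1}^2\le(1-\mu\alpha_k)d_k^2+\mu\alpha_k\Big(\frac{\alpha_kM^2}{\mu}+\frac{L_2^2\varepsilon_k^2}{\mu^2}\Big).\tag{9}$$
Lemma 1 with $t_k=\mu\alpha_k$ gives (4). ∎

The following corollary is not needed for Problem 1. It shows that the same inequalities also contain the attack-free rates of [1].

**Corollary 1.** Suppose that Assumptions 1–4 hold.

1) Let $k_0=1$, $\alpha_k=\alpha$, $S_k=S$, and $\lambda<1$. Choose $H>0$ and $\theta\in(0,1)$ with $h_k\le H\theta^k$. Then
$$d_{k+1}^2\le\lambda^k(d_1^2+z_1^2)+\sum_{l=1}^k\lambda^{k-l}\big(D_1\theta^{2l}+D_2\theta^l+D_3\big),$$
where $D_1=8\kappa^2H^2$ and $D_2=4H(\alpha L_2C\|V_\infty\|+q\kappa\tilde M)$.

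2) If $\alpha_k=(k+1)^{-r}$ with $0<r<1$, then every nominal run satisfies $d_k^2=O(k^{-r})$.

*Proof.* 1) This step is the one used in [1]. Squaring (5) gives
$$z_{k+1}^2\le q^2z_k^2+2q\tilde M(c\alpha+2\kappa H\theta^k)+2c^2\alpha^2+8\kappa^2H^2\theta^{2k}.$$
Add (8), using (6) and $d_k\le2C$. The terms quadratic in $(d_k,z_k)$ are the quadratic form of $\Gamma_\alpha$, so
$$d_{k+1}^2+z_{k+1}^2\le\lambda(d_k^2+z_k^2)+D_1\theta^{2k}+D_2\theta^k+D_3.$$
Iterating proves the claim.

2) Here $h_k=o(\alpha_k)$ and $\alpha_k/\alpha_{k+1}=1+o(\alpha_k)$. Dividing (5) by $\alpha_{k+1}$ gives $z_{k+1}/\alpha_{k+1}\le(q+o(1))z_k/\alpha_k+O(1)$. Hence $z_k$ and $\varepsilon_k$ are $O(\alpha_k)$. Dividing (9) by $\alpha_{k+1}$ now gives, for large $k$,
$$d_{k+1}^2/\alpha_{k+1}\le(1-\mu\alpha_k/2)\,d_k^2/\alpha_k+O(\alpha_k).$$
By Lemma 1, $d_k^2/\alpha_k$ is bounded. ∎

**Remark 2.** Part 1) is [1, Theorem 1], with the constants derived in its proof; there $H=\tilde C\rho^2\gamma$. Part 2) improves the rate $O(k^{-(2r-1)})$ of [1, Corollary 1] and removes its lower bound on $S_k$.

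## IV. CONVERGENCE OF THE RESILIENT ALGORITHM

### A. Reduction to a nominal run

This subsection verifies the restart property for which the broadcast mechanism of [1] was designed.

**Lemma 3.** Under Assumptions 1–5 and the conventions of Section II-B, there is almost surely a finite $k_0$ from which the legitimate players in Algorithm 1 follow a nominal run.

*Proof.* The strong law of large numbers for independent, uniformly bounded variables gives $\beta_{ij,k}/(S_1+\dots+S_{k-1})\to E_{ij}$ almost surely. So there is almost surely a least $T\ge1$ such that $\mathcal N_{i,k}=\mathcal N_i\cap\mathcal L$ for all $i\in\mathcal L$ and $k\ge T$. From iteration $T$ on, legitimate players use only each other's messages, with weights $A$. Write $\iota_{i,k}$ and $\mathcal A_{i,k}$ for the values after Step 2.

*Ranks.* No stamp exceeds $k$, so the list of player $i$ is $\{j:\mathcal A_{i,k}(j)\ge k-N'+1\}$. Let $k\ge T+N'-1$. The stamp written by $j\in\mathcal L$ at iteration $k-N'+1\ge T$ has gone through $N'$ exchanges. Hence it, or a later stamp, has reached $i$. For $j\in\mathcal M$, the stamps held by legitimate players never exceed $T-1\le k-N'$. The list is therefore $\mathcal L$, and $i'=i$.

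*Counters.* Suppose $T\ge2$. Some trusted set changes at iteration $T$ and none changes later. Hence $\max_{j\in\mathcal L}\iota_{j,T}=N'$ and
$$\iota_{i,k+1}=\max_{j\in\mathcal N_i\cap\mathcal L}(\iota_{j,k}-1)^+,\qquad k\ge T.$$
After $s\ge N-1$ steps the maximum ranges over all of $\mathcal L$, so $\iota_{i,T+s}=(N'-s)^+$ for every $i\in\mathcal L$. All legitimate players thus reset at iteration $T+N'-1$, with $i'=i$, and never again. Take $k_0=T+N'$.

If $T=1$, no trusted set ever changes and all counters stay zero. For $k<N'$ the list contains every player, so $i'=i$ throughout. Take $k_0=1$.

In both cases the last $N'-N$ entries of $v_{i,k}$ vanish for $k\ge k_0$. The remaining entries form the rows of $V_k$, and Steps 3 and 4 become (2). ∎

### B. Convergence analysis

**Theorem 2.** Suppose that Assumptions 1–5 and the conventions of Section II-B hold. If $\sum_k\alpha_k=\infty$ and $\bar\alpha<1/\mu$, then Algorithm 1 satisfies
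$$\limsup_{k\to\infty}\|x_k-x^*\|^2\le R\ \text{ almost surely},\qquad\limsup_{k\to\infty}\mathbb E\|x_k-x^*\|^2\le R.\tag{10}$$
In particular:

1) If $\alpha_k=\alpha$ and $\lambda<1$, then (10) applies, $R\le4D_3/(1-\lambda)$, and (3) holds.

2) If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then $x_k\to x^*$ almost surely and in mean square, for any $S_k\ge1$.

*Proof.* The almost sure bound follows from Lemma 3 and Theorem 1, since $R$ is deterministic and does not depend on $k_0$. Whatever the malicious players send, $x_k\in\Omega$, so $\|x_k-x^*\|^2\le4C^2$. The reverse Fatou lemma gives the bound in mean.

1) Since $\Gamma_\alpha$ is symmetric, $|1-2\alpha\mu|\le\lambda<1$ and $\det(I-\Gamma_\alpha)>0$. These give
$$\alpha\mu<1,\qquad1-\lambda\le2\alpha\mu,\qquad\alpha^2L_2^2/v_{\min}\le2\alpha\mu(1-q^2).$$
In particular, (10) applies. Since $Z\le\tilde M$ and $(1-q)Z\le c\alpha$,
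$$(1-q^2)Z^2=2qZ\cdot(1-q)Z+\big((1-q)Z\big)^2\le2q\tilde Mc\alpha+c^2\alpha^2.$$
Therefore
$$R\le\frac{\alpha^2M^2+2(1-q^2)Z^2}{\alpha\mu}\le\frac{2D_3}{\alpha\mu}\le\frac{4D_3}{1-\lambda}.$$
With $t=e^{-2E_{\min}^2}\in(0,1)$, the right side of (3) equals $D_3/[(1-\lambda)\,t(1-t)]$. As $t(1-t)\le\frac14$, (3) follows.

2) Take $S=1$. Here $\bar\alpha=0$, so $R=0$. ∎

**Remark 3.** Theorem 2 settles both parts of Problem 1. The bound (3) deteriorates as $E_{\min}\to0$, whereas $R$ does not depend on the trust observations. The bounds $M$ and $\tilde M$ from the proof of Lemma 2 do not depend on $\alpha$, so $R=O(\alpha)$ for a constant step-size. Lemma 3 also carries the rate in Corollary 1-2) over to Algorithm 1, almost surely and with a random constant.

## V. EXAMPLES

This section justifies the points at which the paper departs from the text of [1]. Examples 1 and 2 use two mutually connected legitimate players and a malicious in-neighbor $3$ of player $1$. The observations equal $1$ on legitimate edges and $0$ on the malicious edge, so $T=2$.

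**Example 1** (the two corrections in Remark 1). Let $\Omega_i=[-1,2]$, $f_1=x_1^2/2$, $f_2=6x_2^2$, and $\phi_i(x_i)=\delta x_i$ with $\delta>0$. Take $x^{\rm in}=(0,2)$, $\alpha=\frac14$, and $S_k=1$. Then $x^*=0$, $q=0$, $\rho=2$, and $\kappa=1/\sqrt2$. One may take $\mu=L_2=1$, $L_3=\delta$, and $M=25$. The eigenvalues of $\Gamma_\alpha$ are $(1\pm\sqrt3)/4$, so the step-size condition of [1] holds.

After the last reset, player $1$ stays at $0$ and player $2$ iterates $x_2\mapsto P_{[-1,2]}(-2x_2)$. The squared error alternates between $4$ and $1$, so it has no limit. Without the term $4M^2\alpha^2$, the constant $D_3$ would equal $625\delta^2/4$, and (3) would fail for small $\delta$.

**Example 2** (unchecked stamps). Suppose that at iteration $1$ player $1$ accepts from player $3$ a stamp vector $(0,100,0)$ and a zero counter. During the resets at iterations $2,3,4$, the list of player $2$ is $\{2\}$, so both legitimate players reset to $v_i=e_1$. From iteration $98$ on, player $2$ has rank $2$ while $[v_{2,k}]_2=0$. Its update then divides by zero at every iteration.

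**Example 3** (the classification time). The original proof relies on the estimate $\mathbb P\{T=k\}\le\exp(-2E_{\min}^2\sum_{m<k}S_m)$ of [1, Theorem 2], which does not depend on $N$. Take a complete graph of legitimate players, $S_k=1$, and mutually independent Bernoulli$(\frac34)$ observations. The estimate would give a $K\ge2$ such that $\mathbb P\{T>K\}<\frac12$ for all $N$.

However, each edge is misclassified at iteration $K$ with probability at least $4^{-(K-1)}$. Hence
$$\mathbb P\{T\le K\}\le\big(1-4^{-(K-1)}\big)^{N(N-1)}\to0\qquad(N\to\infty),$$
and the estimate fails for large $N$. Theorem 2 of the present paper uses only that $T$ is finite.

## VI. CONCLUSION

This paper has proved the main theorem of [1], in the corrected form stated in Problem 1, by reducing the algorithm to an attack-free run and applying one scalar lemma twice. Under Assumptions 1–5 and range-checked control messages, the resulting bound holds almost surely and in mean square, and it implies both original conclusions. Finite-time guarantees under attack are not addressed, since they would require quantitative information on the classification time.

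## REFERENCES

[1] K.-Y. Guo, Y.-W. Wang, X.-K. Liu, and Z.-W. Liu, "Fast distributed algorithm for aggregative games in malicious environment," arXiv:2511.22919, 2025.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, vol. 64, no. 3, 2016; arXiv:1605.00267.

[3] X. Fang, G. Wen, J. Zhou, J. Lü, and G. Chen, "Distributed Nash equilibrium seeking for aggregative games with directed communication graphs," *IEEE Trans. Circuits Syst. I*, vol. 69, no. 8, 2022.

[4] S. Huang, J. Lei, and Y. Hong, "A linearly convergent distributed Nash equilibrium seeking algorithm for aggregative games," *IEEE Trans. Autom. Control*, vol. 68, no. 3, pp. 1753–1759, 2023.

[5] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," in *Proc. IEEE Conf. Decis. Control*, 2020; arXiv:2009.04981.

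[6] M. Yemini, A. Nedić, A. J. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robot.*, vol. 38, no. 1, 2022; arXiv:2103.05464.

[7] M. Yemini, A. Nedić, A. J. Goldsmith, and S. Gil, "Resilient distributed optimization for multi-agent cyberphysical systems," *IEEE Trans. Autom. Control*, 2025; arXiv:2212.02459.

[8] A. K. Dayı, O. E. Akgün, S. Gil, M. Yemini, and A. Nedić, "Fast distributed optimization over directed graphs under malicious attacks using trust," arXiv:2407.06541, 2024.

[9] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[10] H.-K. Xu, "Iterative algorithms for nonlinear operators," *J. London Math. Soc.*, vol. 66, no. 1, pp. 240–256, 2002.
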